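# Monotone Grid Schemes for Infinite-Horizon Reachability: Drift Without Amplification, Certified Control Lyapunov-Value Functions With It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust control invariant sets and robust control Lyapunov-value functions (R-CLVFs) are computed by iterating a Hamilton-Jacobi grid scheme until it stops changing. We determine what this procedure computes, for Lipschitz systems with compact input sets and monotone schemes with a fixed stencil. Without exponential amplification, the converged safe set of the strictly diffusive Lax-Friedrichs scheme is empty for every system and mesh. For each stencil size, one stable linear system defeats all monotone schemes in the same way. If the radius of the smallest invariant set is right-continuous in the disturbance level, Lax-Friedrichs recovers it, as the mesh $h\to0$ and the horizon $T\to\infty$, exactly when $h\log T\to0$.

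With any positive amplification rate, a cap on the values, and a disturbance margin of order $\sqrt{h\log(1/h)}$, the iteration can be run to convergence. It yields a function that satisfies the Lyapunov inequality exactly wherever it is below the cap, on or off the grid. Up to the cap, this function lies between two exact value functions whose data differ by the order of the margin. It converges to the capped R-CLVF, as the mesh and then the excess radius tend to zero, whenever the smallest invariant set is locally uniformly exponentially stabilizable at the chosen rate.

## I. INTRODUCTION

Guarantees of safety and stability must hold for all time. Hamilton-Jacobi (HJ) reachability obtains them by solving a time-dependent equation on a grid [4] and continuing until the solution settles. Tracking error bounds are found this way [5]. Gong and Herbert [1], building on [2], [3], use the procedure twice. A first run finds the smallest robust control invariant set (SRCIS). A second run, with an exponential *amplifier* $\gamma>0$, finds the R-CLVF.

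The classical theory of monotone schemes does not justify either run. The $O(\sqrt h)$ estimate [6] concerns a fixed horizon, and for state-dependent dynamics its standard constant grows exponentially with the horizon. The convergence theorem of [7] needs a comparison principle, which the stationary equation lacks. The authors of [1] also report that interpolation can make their quadratic program (QP) controller infeasible.

Existing guarantees use other formulations. Discounting restores contraction [8], [9], but changes the value function. Viability algorithms [10] converge by using time steps that span a growing number of cells. Grüne [11] treats discretization error as an added disturbance in set-oriented methods. Abstraction methods give certified results for discrete-time models [12], [13]. To our knowledge, none of these determines the infinite-horizon behavior of fixed-stencil schemes without discounting.

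We show that this behavior is decided by the sign of $\gamma$. The main contributions are:

1. For $\gamma\le0$, the converged safe set of the strictly diffusive Lax-Friedrichs scheme is always empty. No fixed-stencil monotone scheme avoids this for all systems (Theorem 1).
2. For $\gamma=0$, the error at horizon $T$ is no larger than the effect of changing the disturbance bound and the level by $O(\sqrt{h\log((1+T)/h)})$. This order is sharp for $1/h\le T\le e^{1/h}$. Under a continuity condition, we find exactly which horizons and stopping thresholds make Lax-Friedrichs converge (Theorems 2 and 3).
3. For $\gamma>0$, a capped iteration with a small margin gives an exact Lyapunov inequality, and a two-sided error bound that does not depend on the horizon. Neither stabilizability nor regularity of the value function is assumed (Theorems 4 and 5).
4. Under local uniform exponential stabilizability, this iteration recovers the SRCIS and the capped R-CLVF, with no unamplified first run (Theorem 6).

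Several ideas are borrowed. The comparison argument uses extremal aiming [14], and feedback from an inf-convolution follows [15]. The exponential time scale is familiar from small-noise theory [16], and Theorem 1 is in the spirit of the stencil obstruction of [17]. High-order nonmonotone schemes are not analyzed, and the cost remains exponential in the dimension.

Section II gives the background. Sections III and IV treat the iteration without and with amplification. Section V works out two examples.

## II. BACKGROUND

### A. Problem Formulation

Consider
$$\dot x=f(x,u,d),\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\quad d\in\mathcal D,$$
with $\mathcal U,\mathcal D$ compact. We assume that $f$ is continuous, bounded, and $L$-Lipschitz in $x$, and set $M=1+\sup|f|$. Controls are measurable, and the disturbance uses nonanticipative strategies $\lambda$. Time runs forward from $0$, and $\xi$ denotes the trajectory.

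The point of interest is the origin. Distance to it is measured by a norm $\|\cdot\|$, scaled so that $\|x\|\le|x|$, where $|\cdot|$ is Euclidean. The computational domain is $\{\|x\|<R\}$, and $g(x)=\min\{\|x\|,R\}$.

For $|\epsilon|\le1$, the game with *margin* $\epsilon$ has an additional additive input of Euclidean size at most $|\epsilon|$. It belongs to the disturbance if $\epsilon>0$ and to the control if $\epsilon<0$. The Hamiltonian is
$$H_\epsilon(x,p)=\min_{u}\max_{d}\ p\cdot f(x,u,d)+\epsilon|p|.$$
It is positively homogeneous in $p$, and $|H_\epsilon(x,p)-H_\epsilon(y,p)|\le L|x-y||p|$. By Gronwall's inequality, the additional input moves a trajectory by at most $|\epsilon|te^{Lt}$ in time $t$.

### B. The SRCIS and the R-CLVF

For $\gamma>0$ and a radius $r$, define in the game with margin $\epsilon$
$$V_\epsilon(x,t)=\sup_\lambda\inf_u\max_{s\le t}g(\xi(s)),\qquad U_{\epsilon,r}(x,t)=\sup_\lambda\inf_u\max_{s\le t}e^{\gamma s}(\|\xi(s)\|-r).$$
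Both are continuous in $x$ and nondecreasing in $t$ and $\epsilon$. The dynamic programming principle (DPP) [1], [18] states that
$$U_{\epsilon,r}(x,t+s)=\sup_\lambda\inf_u\max\Big\{\max_{s'\le s}e^{\gamma s'}(\|\xi(s')\|-r),\ e^{\gamma s}U_{\epsilon,r}(\xi(s),t)\Big\}.$$
The same identity holds for $V_\epsilon$, with $\gamma=0$ and loss $g$.

Write $V_\epsilon^\infty$ and $U^\infty_{\epsilon,r}$ for the limits as $t\to\infty$. They are lower semicontinuous, and the second may equal $+\infty$. The definitions give
$$\{U^\infty_{\epsilon,r}\le0\}=\{V_\epsilon^\infty\le r\}\qquad(r<R).\tag{1}$$
This is the *safe set* of the ball of radius $r$.

Let $\rho(\epsilon)=\min V_\epsilon^\infty$ and $\rho=\rho(0)$. We assume $\rho<R$. The SRCIS is $\mathcal I_m=\{V_0^\infty\le\rho\}$, and the R-CLVF of [1] is $U=U^\infty_{0,\rho}$.

**Remark 1.** The function $\rho(\cdot)$ is monotone. Hence, among the systems obtained by adding a disturbance of level $\epsilon_0\in[0,1)$, all but countably many satisfy $\rho(0+)=\rho$. Almost all satisfy $\rho(\epsilon)-\rho=O(\epsilon)$ as $\epsilon\downarrow0$.

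### C. Monotone Schemes

Let $G=h\mathbb Z^n$ and $\tau=\theta h$, with $\theta>0$ fixed. A *monotone scheme of width $w\ge1$* for $H_\epsilon$ is a map $S_\epsilon$ on grid functions such that:

- **(S1)** If $\phi\le\psi$ at the nodes within distance $wh$ of $x$, then $S_\epsilon\phi(x)\le S_\epsilon\psi(x)$.
- **(S2)** $S_\epsilon(\phi+c)=S_\epsilon\phi+c$ for constants $c$.
- **(S3)** If $\phi(x)=p\cdot x$, then $S_\epsilon\phi(x)=\phi(x)+\tau H_\epsilon(x,p)$.

Such a map is nonexpansive in the supremum norm. Examples include first-order upwind schemes under the CFL condition, and Euler semi-Lagrangian schemes with multilinear interpolation.

By *LF* we mean the strictly diffusive Lax-Friedrichs scheme
$$S_\epsilon\phi(x)=\phi(x)+\tau H_\epsilon(x,D^c\phi(x))+\frac{\alpha\theta}{2}\sum_i\big(\phi(x+he_i)-2\phi(x)+\phi(x-he_i)\big).$$
Here $D^c$ is the central difference, $\alpha>\sup|f|+|\epsilon|$, and $n\alpha\theta\le1$. For $\epsilon=0$, LF is a min-max of averages with neighbor weights $\theta(\alpha\pm f_i)/2$. It is therefore positively homogeneous, and for some $\beta\in(0,1)$ independent of $h$,
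$$\phi\ge m\quad\Longrightarrow\quad S_0\phi(x)\ge m+\beta\big(\phi(x\pm he_i)-m\big).\tag{2}$$

For $r<R$ and real $\gamma$ with $\gamma\tau\le1/2$, set $\Gamma=(1-\gamma\tau)^{-1}$. We study
$$W_0=g-r,\qquad W_{k+1}=\mathcal FW_k:=\min\big\{R-r,\ \max\{g-r,\ \Gamma S_\epsilon W_k\}\big\}.\tag{3}$$
Only the $O(h^{-n})$ nodes in the computational domain change. The iterates increase to a fixed point $W_\infty$.

For $\gamma=r=\epsilon=0$, we write $V_k^h$ for the iterates. They satisfy the usual recursion $V^h_{k+1}=\max\{g,S_0V_k^h\}$. The computed radius at horizon $T$ is $\rho^h(T)=\min V^h_{\lfloor T/\tau\rfloor}$.

Unless indicated otherwise, constants and the meaning of "small $h$" depend only on $n,L,M,R,w,\theta,\gamma$ and the norm.

### D. Two Lemmas

The first lemma follows the exact game for one step.

**Lemma 1.** Let $y,p\in\mathbb R^n$ and $t\ge0$. In each case below there is a point $y'$ with $|y'-y|\le M\tau$ and the stated properties.

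(a) $V_\epsilon(y',t)\le V_\epsilon(y,t+\tau)$, and
$$p\cdot(y'-y)\ge\tau H_\epsilon(y,p)-LM\tau^2|p|.\tag{4}$$

(b) $U^\infty_{\epsilon,r}(y')\le e^{-\gamma\tau}U^\infty_{\epsilon,r}(y)$, and (4) holds.

(c) Provided $V_\epsilon(y,t+\tau)>g(y)+M\tau$, we have $V_\epsilon(y',t)\ge V_\epsilon(y,t+\tau)$, and
$$p\cdot(y'-y)\le\tau H_\epsilon(y,p)+LM\tau^2|p|.\tag{5}$$

*Proof.* See Appendix A. ∎

We compare the scheme with the game through the penalty
$$\Psi(z)=\exp(|z|^2/h),$$
in place of the usual quadratic one. Define
$$E(z)=\max_{|\zeta|\le wh+M\tau}|\Psi(z+\zeta)-\Psi(z)-D\Psi(z)\cdot\zeta|,$$
$$Q_\delta(z)=\Psi(z)+E(z)+\tau\big(L|z|+LM\tau-\delta\big)|D\Psi(z)|.$$

**Lemma 2.** (a) For $\gamma\ge0$ there are constants $K\ge2$ and $C_0$ such that, whenever $h\le1$ and $K|z|\le\delta\le1$,
$$\Gamma Q_\delta(z)\le\Psi(z)+C_0\tau.\tag{6}$$

(b) Let $x\in G$, $z=x-y$, $c>0$ and $|y'-y|\le M\tau$. If (4) holds with $p=z$ and margin $\epsilon+\delta$, then
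$$S_\epsilon[c\Psi(\cdot-y')](x)\le cQ_\delta(z).$$
If (5) holds with $p=-z$ and margin $\epsilon-\delta$, then
$$S_\epsilon[-c\Psi(\cdot-y')](x)\ge-cQ_\delta(z).$$

*Proof.* See Appendix B. ∎

## III. THE ITERATION WITHOUT AMPLIFICATION

Section III-A shows that the limit of the iteration can be wrong on every mesh. Section III-B shows that the iterates are nevertheless accurate for a long time, and Section III-C determines how long. The scheme is $S_0$ throughout.

### A. The Converged Safe Set

Let $J$ be the planar rotation by $\pi/2$. Consider the oscillator
$$\dot x=Jx-\mu x+\mu d,\qquad|d|\le1,\tag{7}$$
with the Euclidean norm and $R>1$. Outside the disc of radius $R$, replace $x$ on the right by its projection onto that disc. For every $\mu>0$, the SRCIS is the unit disc, and it is exponentially stable.

**Theorem 1.** Let $\gamma\le0$ and $r<R$. The set $\{W_\infty\le0\}$ is empty, on every mesh, in both of the following cases:

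(i) the scheme is LF and the system is arbitrary;

(ii) the scheme is any monotone scheme of width $w$, and the system is (7) with $0<\mu<\mu_w$, where $\mu_w>0$ depends only on $w$.

In both cases $V_k^h\to R$ at every node.

*Proof.* Suppose $m=\min W_\infty\le0$. The set $A=\{W_\infty=m\}$ is nonempty and finite. The cap is inactive on $A$, so $S_0W_\infty\le m/\Gamma\le m$ there.

In case (i), (2) puts every neighbor of a point of $A$ in $A$, which is impossible.

In case (ii), let $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$ and $\sigma(\vartheta)=\max_{x\in A}e(\vartheta)\cdot x$. Call $\vartheta$ a *wall* if $e(\vartheta)$ is orthogonal to some $j\in\mathbb Z^2$ with $0<|j|\le w$. There are finitely many walls per period, and consecutive walls are at most $\pi/2$ apart.

Fix $\vartheta$ and $\varphi\ge0$ such that $[\vartheta,\vartheta+\varphi]$ contains no wall. Let $x\in A$ attain $\sigma(\vartheta)$, and let $p=e(\vartheta+\varphi)$. A stencil vector $j$ with $p\cdot j>0$ also has $e(\vartheta)\cdot j>0$, so $x+hj\notin A$. Hence, for small $s>0$,
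$$W_\infty(x')\ge m+s\,p\cdot(x'-x)$$
on the stencil of $x$. Properties (S1)–(S3) now give $H_0(x,p)\le0$.

For almost every $\vartheta$ we have $x=\sigma e+\sigma'Je$, and this inequality becomes
$$\sigma'(\cos\varphi+\mu\sin\varphi)\ge\sigma(\sin\varphi-\mu\cos\varphi)+\mu.$$
With $\varphi=0$, it says that $e^{\mu\vartheta}(\sigma-1)$ is nondecreasing. Periodicity then gives $\sigma\ge1$.

Next let $\varphi(\vartheta)\in(0,\pi/4]$ be half the distance to the next wall. For $\mu\le1$,
$$(\log\sigma)'\ge\frac{\tan\varphi-\mu}{1+\mu\tan\varphi}\ge\frac{\tan\varphi}{2}-\mu.$$
Integration over a period gives a contradiction when
$$\mu<\mu_w:=\frac1{4\pi}\int_0^{2\pi}\tan\varphi(\vartheta)\,d\vartheta.$$

Finally, for $\gamma=0$ we have $W_k=V_k^h-r$, and $r<R$ is arbitrary. ∎

A discounted method can still estimate the safe set from a positive level of $W_\infty$. In the two cases above, that offset cannot be omitted.

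### B. An Error Bound for Long Horizons

**Theorem 2.** Let $h$ be small and $T=k\tau$, and suppose
$$\delta:=K\sqrt{h\log\big(2R(1+T)/h\big)}\le1.$$
For every monotone scheme, every $x\in G$, and every $y$ with $|x-y|\le\sqrt n\,h$,
$$V_{-\delta}(y,T)-\delta\le V_k^h(x)\le V_\delta(y,T)+\delta.\tag{8}$$

*Proof.* Put $a=\delta/K$ and $c=h/(1+T)$, so that $c\Psi(z)>2R$ when $|z|>a$. Let
$$P_j(z)=a+M\tau+c\Psi(z)+cC_0j\tau.$$
We prove by induction on $j$ that, for all $x\in G$ and all $y\in\mathbb R^n$,
$$V_{-\delta}(y,j\tau)-P_j(x-y)\le V_j^h(x)\le V_\delta(y,j\tau)+P_j(x-y).\tag{9}$$
All the value functions lie in $[0,R]$, so only $z=x-y$ with $|z|\le a$ needs checking. In that case $|g(x)-g(y)|\le a$, which proves (9) for $j=0$.

*Upper bound.* The obstacle satisfies $g(x)\le V_\delta(y,(j+1)\tau)+a$. Choose $y'$ by Lemma 1(a), with $p=z$ and margin $\delta$. Apply $S_0$ to the induction hypothesis at $y'$. Lemma 2 gives
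$$S_0V_j^h(x)\le V_\delta(y',j\tau)+P_{j+1}(z)\le V_\delta(y,(j+1)\tau)+P_{j+1}(z).$$

*Lower bound.* If $V_{-\delta}(y,(j+1)\tau)\le g(y)+M\tau$, use $V^h_{j+1}(x)\ge g(x)$. Otherwise choose $y'$ by Lemma 1(c), with $p=-z$ and margin $-\delta$. Lemma 2 gives
$$S_0V_j^h(x)\ge V_{-\delta}(y',j\tau)-P_{j+1}(z)\ge V_{-\delta}(y,(j+1)\tau)-P_{j+1}(z).$$

This proves (9). For $|z|\le\sqrt n\,h$ and small $h$, we have $P_k(z)\le a+Ch\le2a\le\delta$. ∎

### C. The Window of Convergence

**Theorem 3.** Let $h\to0$ and $T_h\to\infty$.

(i) For every monotone scheme, if $h\log T_h\to0$, then all limit points of $\rho^h(T_h)$ lie in $[\rho,\rho(0+)]$.

(ii) For LF there is $c>0$, depending only on $\beta$ and the norm, such that $h\log T_h\ge\kappa>0$ implies
$$\liminf\rho^h(T_h)\ge\min\{R,\rho+c\kappa\}.$$

In particular, for LF and $\rho(0+)=\rho$, we have $\rho^h(T_h)\to\rho$ if and only if $h\log T_h\to0$.

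*Proof.* Fix $r<\rho$. The compact sets $\{V_0(\cdot,t)\le r\}$ decrease to the empty set, so $\min V_0(\cdot,t_0)>r$ for some $t_0$. By Theorem 2 and Gronwall's inequality, there is $\eta>0$ such that, for all sufficiently small $h$,
$$V_N^h\ge r+\eta,\qquad N=\lceil t_0/\tau\rceil.\tag{10}$$
This proves the lower bound in (i). Applying (8) at a minimizer $y$ of $V_\delta^\infty$ gives $\rho^h(T_h)\le\rho(\delta)+\delta$, which proves the upper bound.

For (ii), choose $c_1>0$ so that every linear functional of dual norm one has a coordinate of modulus at least $c_1$. Set
$$c=\frac{c_1}{2\log(1/\beta)},\qquad N'=\Big\lceil\frac{c\kappa}{c_1h}\Big\rceil,\qquad\bar r=\min\{R,r+c\kappa\}.$$
From any node with $g\ge r$, some path of $N'$ steps along one coordinate axis reaches $\{g\ge\bar r\}$. To find it, use a supporting functional of the norm at that node.

Suppose $m=\min V_k^h<\bar r$, and put $\omega=\beta^{N'}(\bar r-m)$. Applying (2) along these paths shows that $V^h_{k+N'}\ge m+\omega$ on $\{g\ge r\}$. Therefore
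$$\widetilde V_j=r+\frac{R-r}{\omega}\big(V^h_{k+N'+j}-m\big)$$
satisfies $\widetilde V_j\ge g$ for all $j\ge0$. Homogeneity gives $\widetilde V_{j+1}\ge S_0\widetilde V_j$. Thus $\widetilde V_j\ge V_j^h$, and (10) yields
$$\min V^h_{k+N'+N}\ge m+\frac{\eta\beta^{N'}}{R-r}(\bar r-m).$$
The time $(N+N')\tau$ stays bounded as $h\to0$, and $\beta^{N'}\ge\beta e^{-\kappa/(2h)}$. Repeating the estimate up to time $T_h\ge e^{\kappa/h}$ gives $\liminf\rho^h(T_h)\ge\bar r$. Now let $r\uparrow\rho$. ∎

**Corollary 1.** Use LF, assume $\rho(0+)=\rho$, and let $\Delta_h\to0$. Stop at the first $k$ with $\max(V^h_{k+1}-V^h_k)\le\Delta_h\tau$. The computed radius converges to $\rho$ if and only if $h\log(1/\Delta_h)\to0$.

*Proof.* Each earlier step raises the sum of the values in the domain by more than $\Delta_h\tau$. So the stopping time $T$ is at most $Ch^{-n}/\Delta_h$. By nonexpansiveness, all later increments are at most $\Delta_h\tau$. Hence
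$$\rho^h(\Delta_h^{-1/2})-\Delta_h^{1/2}\le\rho^h(T)\le\rho^h(Ch^{-n}/\Delta_h).$$
Apply Theorem 3 to both sides. ∎

## IV. THE AMPLIFIED ITERATION

Now fix $\gamma>0$. The amplifier pushes negative values down, which opposes the upward drift caused by numerical diffusion. With its two obstacles, (3) resembles a double-obstacle phase-field equation [19]. Section IV-A turns its output into a certificate, Section IV-B bounds the error, and Section IV-C proves convergence.

Set
$$a=\sqrt{h\log(2R/h)},\qquad\delta=Ka,\qquad b=\Big(3+\frac{1+C_0}{\gamma}+2R\gamma\theta\Big)h.$$
Take $h$ small enough that $a+b<\delta\le\min\{1,R\}/2$, $\tau\le1$, and $e^{nh}\le2$. Let $0\le r\le R-2\delta$. In (3), use any monotone scheme $S_\delta$.

**Algorithm 1.**

1. Iterate (3) until $W=W_k$ satisfies $\mathcal FW\le W+h\tau$.
2. Return
$$\widehat W(y)=\min_{x\in G}\{W(x)+h\Psi(y-x)\}-b,\qquad y\in\mathbb R^n.\tag{11}$$
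3. Declare $r$ *accepted* if $\min W\le0$.

The counting argument of Corollary 1 shows that step 1 ends after $O(h^{-n-2})$ iterations. All results below also hold with $W=W_\infty$. If $x$ is a node nearest to $y$, then
$$\widehat W(y)\le W(x)+2h-b\le W(x).\tag{12}$$

### A. An Exact Lyapunov Inequality

Let $\mathcal O=\{\widehat W<R-r-b\}$. This set contains $\{\widehat W\le0\}$.

**Theorem 4.** Let $W$ be any grid function with $g-r\le W\le R-r$ and $\mathcal FW\le W+h\tau$. Let $y\in\mathcal O$, let $x$ be any minimizer in (11), and put $p=hD\Psi(y-x)$. Then some $u\in\mathcal U$ satisfies
$$\max_{d\in\mathcal D}p\cdot f(y,u,d)\le-\gamma\widehat W(y).\tag{13}$$
Apply any such choice of controls in sample-and-hold, starting from $y$. For every sufficiently short sampling period and every disturbance,
$$\|\xi(t)\|\le r+\delta+e^{-\gamma t}\widehat W(y)\qquad\text{for all }t\ge0.\tag{14}$$

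*Proof.* Put $z=y-x$. Comparison with a nearest node gives $h\Psi(z)\le R+2h\le2R$, so $|z|\le a$. Since $y\in\mathcal O$, we have $W(x)<R-r-h$. It follows that $g(x)=\|x\|$, and hence
$$\|y\|\le r+a+b+\widehat W(y).\tag{15}$$
It also follows that $\mathcal FW(x)<R-r$, so $\Gamma S_\delta W(x)\le W(x)+h\tau$.

Minimality of $x$ gives
$$W(x')\ge W(x)+p\cdot(x'-x)-hE(z)$$
on the stencil of $x$. Apply (S1)–(S3) and the Lipschitz bound on $H_0$, and then (6):
$$\begin{aligned}W(x)+h\Psi(z)+\tau H_0(y,p)&\le S_\delta W(x)+hQ_\delta(z)\\&\le(1-\gamma\tau)\big(W(x)+h\Psi(z)+(1+C_0)h\tau\big).\end{aligned}$$
Thus $H_0(y,p)\le-\gamma(\widehat W(y)+b)+(1+C_0)h\le-\gamma\widehat W(y)$, which is (13).

Let $s$ be the sampling period. The smooth function $W(x)+h\Psi(\cdot-x)-b$ lies above $\widehat W$ and touches it at $y$. Taylor's formula and (13) give
$$\widehat W(\xi(t))\le e^{-\gamma t}\widehat W(y)+C_hs^2\qquad(0\le t\le s),$$
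with $C_h$ independent of $y\in\mathcal O$. Summing a geometric series, we get
$$\widehat W(\xi(t))\le e^{-\gamma t}\widehat W(y)+C_h's$$
as long as the sampled states lie in $\mathcal O$. Since $\max\{\widehat W(y),0\}<R-r-b$, this bound keeps the trajectory in $\mathcal O$ for small $s$. Finally, (15) and $a+b<\delta$ give (14). ∎

For control- and disturbance-affine systems, (13) is the constraint of the QP in [1]. With (11) in place of interpolation, that QP is feasible at every state of $\mathcal O$ without a slack variable. Theorem 4 does not depend on how $W$ was obtained, so one monotone step can also test the output of a high-order or learned solver.

### B. A Two-Sided Error Bound

**Theorem 5.** For every system of Section II-A, the output of Algorithm 1 satisfies, on all of $\mathbb R^n$,
$$\min\{U^\infty_{0,r+\delta},\ R-r-b\}\le\widehat W\le U^\infty_{2\delta,r-\delta}.\tag{16}$$
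In particular,
$$\{V^\infty_{2\delta}\le r-\delta\}\subseteq\{\widehat W\le0\}\subseteq\{V_0^\infty\le r+\delta\}.\tag{17}$$

*Proof.* A sample-and-hold feedback determines a response to every nonanticipative strategy. So (14) gives $U^\infty_{0,r+\delta}\le\widehat W$ on $\mathcal O$, which proves the lower bound.

For the upper bound, write $U'=U^\infty_{2\delta,r-\delta}$, and note that $U'(y)\ge\|y\|-r+\delta$. We prove by induction that
$$W_k(x)\le U'(y)+h\Psi(x-y)-b\qquad(x\in G,\ y\in\mathbb R^n).\tag{18}$$
Put $z=x-y$. If $|z|>a$ or $U'(y)>2R$, the right side is at least the cap $R-r$.

Otherwise $|U'(y)|\le2R$, and
$$g(x)-r\le U'(y)+a-\delta\le U'(y)-b.$$
This handles $k=0$ and the lower obstacle. Choose $y'$ by Lemma 1(b), with $p=z$ and margin $2\delta$. Apply $S_\delta$ to (18) at $y'$. By Lemma 2 and $\Gamma\ge1+\gamma\tau$,
$$\Gamma S_\delta W_k(x)\le\Gamma e^{-\gamma\tau}U'(y)+h\Psi(z)+C_0h\tau-(1+\gamma\tau)b.$$
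We have $|\Gamma e^{-\gamma\tau}-1|\le\gamma^2\tau^2$ and $\gamma\tau b\ge C_0h\tau+2R\gamma^2\tau^2$. So the right side is at most that of (18), which completes the induction.

For $x$ nearest to $y$, (12) and (18) give $\widehat W(y)\le W(x)\le U'(y)$. This proves (16), and (17) follows from (1). ∎

**Corollary 2.** Suppose $\rho(2\delta)\le R-3\delta$. Then $O(\log(1/h))$ runs of Algorithm 1 produce a number $\hat\rho$ with
$$\rho\le\hat\rho\le\rho(2\delta)+3\delta.$$
The error is $O(\sqrt{h\log(1/h)})$ whenever $\rho(\epsilon)-\rho=O(\epsilon)$, and hence at almost every disturbance level in the sense of Remark 1.

*Proof.* An accepted $r$ satisfies $\rho\le r+\delta$, by (12) and (17). By (18) and (1), every $r\ge\rho(2\delta)+\delta$ is accepted. Bisect $[0,R-2\delta]$, keeping the right endpoint accepted and the left endpoint rejected or zero. Stop when the length is at most $\delta$, and add $\delta$ to the right endpoint. ∎

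This holds for every $\gamma>0$, even if the SRCIS cannot be stabilized at that rate.

### C. Convergence to the R-CLVF

We now assume
$$\limsup_{\operatorname{dist}(x,\mathcal I_m)\to0}U(x)\le0.\tag{19}$$
This holds if $U$ is continuous at the points of $\mathcal I_m$. It also holds under local uniform exponential stabilizability at rate $\gamma$. By this we mean that, for one constant $c$, every $x$ near $\mathcal I_m$ and every strategy, some control achieves
$$\operatorname{dist}(\xi(t),\mathcal I_m)\le ce^{-\gamma t}\operatorname{dist}(x,\mathcal I_m).$$
Indeed, then $U\le c\operatorname{dist}(\cdot,\mathcal I_m)$ near $\mathcal I_m$.

**Theorem 6.** Assume (19), and let $\bar U=\min\{U,R-\rho\}$. Then $\rho(0+)=\rho$, and for every $y$,
$$\lim_{r\downarrow\rho}\ \limsup_{h\to0}\ |\widehat W(y)-\bar U(y)|=0.$$
The convergence is uniform in $y$ if $\bar U$ is continuous. In the same limit, $\{\widehat W\le0\}$ converges to $\mathcal I_m$ in Hausdorff distance.

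*Proof.* Fix $r'\in(\rho,R)$. We first find $\epsilon>0$ such that
$$U^\infty_{\epsilon,r'}\le U\quad\text{on }\{U\le R\}.\tag{20}$$

Put $\eta=(r'-\rho)/4$. By (19), there is $\nu>0$ such that $U\le\eta$ on the closed $2\nu$-neighborhood $\mathcal N$ of $\mathcal I_m$. The compact sets $\{U_{0,\rho}(\cdot,t)\le1/t\}$ decrease to $\mathcal I_m$. Choose $t_1$ so that the set with $t=t_1$ lies within $\nu$ of $\mathcal I_m$. Then choose $T$ and $\epsilon\in(0,1]$ with
$$e^{-\gamma T}(R+\eta)\le1/t_1,\qquad e^{\gamma T}\eta\ge R,\qquad\epsilon Te^{LT}\le\min\{\nu,\eta\}.$$

Let $U(y)\le R$, and fix a strategy in the game with margin $\epsilon$. Discard its additional input and apply the DPP to $U_{0,\rho}(y,T+t_1)$. This gives a control with
$$e^{\gamma s}(\|\xi(s)\|-\rho)\le U(y)+\eta\quad(s\le T),\qquad U_{0,\rho}(\xi(T),t_1)\le1/t_1.$$
Restoring the additional input moves the trajectory by at most $\min\{\nu,\eta\}$. The perturbed trajectory ends in $\mathcal N$, and its amplified loss for radius $r'$ is at most $U(y)-2\eta$. By the DPP,
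$$U_{\epsilon,r'}(y,T+t)\le\max\Big\{U(y)-2\eta,\ e^{\gamma T}\sup_{\mathcal N}U_{\epsilon,r'}(\cdot,t)\Big\}.$$
On $\mathcal N$ we have $U_{\epsilon,r'}(\cdot,0)\le-\eta$. Induction gives $U_{\epsilon,r'}(\cdot,kT)\le-\eta$ on $\mathcal N$ for all $k$. Using the last display once more,
$$U^\infty_{\epsilon,r'}(y)\le\max\{U(y)-2\eta,-R\}\le U(y).$$
This proves (20). Taking $y\in\mathcal I_m$ gives $\rho(\epsilon)\le r'$, so $\rho(0+)=\rho$.

Now let $\rho<r'<r<R$. Once $2\delta\le\epsilon$ and $r-\delta\ge r'$, relations (12), (16) and (20) give, for every $t$,
$$\min\big\{U_{0,\rho}(\cdot,t)-e^{\gamma t}(r+\delta-\rho),\ R-r-b\big\}\le\widehat W\le\bar U.$$
Let $h\to0$, then $r\downarrow\rho$, and then $t\to\infty$. This proves pointwise convergence.

The functions $\min\{U_{0,\rho}(\cdot,t),R-\rho\}$ increase to $\bar U$ and equal it outside the computational domain. If $\bar U$ is continuous, Dini's theorem makes the convergence uniform.

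Finally,
$$\mathcal I_m\subseteq\{\widehat W\le0\}\subseteq\{V_0^\infty\le r+\delta\},$$
and the compact sets on the right decrease to $\mathcal I_m$. ∎

## V. EXAMPLES

### A. The Damped Oscillator

For (7), the largest possible radial velocity with margin $\epsilon\ge0$ is $\mu(1-|x|)+\epsilon$. Thus $\rho(\epsilon)=1+\epsilon/\mu$ for small $\epsilon$. For $0<\gamma<\mu$, the R-CLVF on the computational domain is $\max\{|x|-1,0\}$.

Let $\mu<\mu_w$. Run to convergence without amplification, every monotone scheme of width $w$ reports the radius $R$, however fine the mesh. With amplification and small $h$, Corollary 2 gives
$$1\le\hat\rho\le1+(3+2/\mu)\delta.$$

### B. Sharpness of the Long-Horizon Bound

Take $\dot x=-x$ on $[-1,1]$, with $f$ constant on each side of this interval. Let $R=1$, and use LF with $\alpha=2$. Then $S_0$ is the transition operator of a nearest-neighbor Markov chain, and $V_k^h$ is its optimal stopping value with reward $g$.

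Since $2\tanh|x|\ge|x|$ on $[-1,1]$, on this interval
$$S_0\Psi-\Psi=\theta\Psi\Big[2(e^h-1)+e^h\big(2(\cosh2x-1)-x\sinh2x\big)\Big]\ge2\tau.$$
Let $1\le T\le e^{1/h}$, and let $\bar x$ be the largest multiple of $h$ not exceeding $\sqrt{h\log T}$. By optional stopping, the expected time to reach $\{|x|\ge\bar x\}$ is at most $\Psi(\bar x)/2\le T/2$. The chain therefore reaches this set by time $T$ with probability at least $1/2$, so
$$\rho^h(T)\ge\tfrac12\big(\sqrt{h\log T}-h\big).$$
On the other hand, $V_\delta(0,T)\le\delta$. The order of $\delta$ in Theorem 2 cannot be improved for $1/h\le T\le e^{1/h}$.

## VI. CONCLUSIONS

For fixed-stencil monotone schemes, unamplified infinite-horizon reachability is in general accurate only if it is stopped in time. The amplifier of [1]–[3], introduced to prescribe a rate, removes this restriction when combined with a cap. With a vanishing margin, it also gives a certificate valid between grid points and a certified bound on the SRCIS radius. Under (19), it gives a convergent approximation of the R-CLVF. The long-time behavior of nonmonotone schemes such as ENO and WENO remains open.

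## APPENDIX

### A. Proof of Lemma 1

Include the additional input in $u$ or $d$, as appropriate. All velocities are then at most $M$. Freezing the state at $y$ during $[0,\tau]$ changes $p\cdot(\xi(\tau)-y)$ by at most $LM\tau^2|p|$.

(a) Choose a Borel map $d(u)\in\arg\max_d p\cdot f(y,u,d)$, and use it pointwise in time as a strategy. Every resulting endpoint satisfies (4). By the DPP, for each $\eta>0$ some control gives $V_\epsilon(\xi(\tau),t)\le V_\epsilon(y,t+\tau)+\eta$. Take a limit point of these endpoints as $\eta\to0$.

(b) The same argument gives points $y'_t$ satisfying (4) and $U_{\epsilon,r}(y'_t,t)\le e^{-\gamma\tau}U^\infty_{\epsilon,r}(y)$. Let $y'$ be a limit point as $t\to\infty$. Monotonicity in time and continuity in space give the same bound for $U_{\epsilon,r}(y',t_0)$, for every fixed $t_0$. Let $t_0\to\infty$.

(c) Use a constant control attaining the minimum in $H_\epsilon(y,p)$. Every resulting endpoint satisfies (5). The running maximum of $g$ is at most $g(y)+M\tau<V_\epsilon(y,t+\tau)$. So, for small $\eta$, an $\eta$-optimal strategy in the DPP gives $V_\epsilon(\xi(\tau),t)\ge V_\epsilon(y,t+\tau)-\eta$. Again take a limit point. ∎

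### B. Proof of Lemma 2

(a) We have
$$\Psi(z+\zeta)=\Psi(z)\exp\big(2z\cdot\zeta/h+|\zeta|^2/h\big).$$
For $|z|\le1$ and $|\zeta|\le(w+M\theta)h$, the two terms in the exponent are $O(|z|)$ and $O(h)$. Hence $E(z)\le C(|z|^2+h)\Psi(z)$.

Also $\tau|D\Psi(z)|=2\theta|z|\Psi(z)$. Since $\delta\ge K|z|$, there is $C_1$, independent of $K$, with
$$Q_\delta(z)\le\Psi(z)\big[1+C_1h-(2\theta K-C_1)|z|^2\big].$$
Put $C_2=2C_1+2\gamma\theta$, and choose $K\ge2$ with $2\theta K\ge C_1+C_2$. Using $1\le\Gamma\le1+2\gamma\tau\le2$ and writing $s=|z|^2/h$,
$$\Gamma Q_\delta(z)\le\Psi(z)+C_2h(1-s)e^s\le\Psi(z)+C_2h.$$
Take $C_0=C_2/\theta$.

(b) Let $q=D\Psi(z)$, a positive multiple of $z$. For $x'$ in the stencil of $x$,
$$\big|\Psi(x'-y')-\Psi(z)-q\cdot(x'-x)+q\cdot(y'-y)\big|\le E(z).$$
By (S1)–(S3),
$$S_\epsilon[c\Psi(\cdot-y')](x)\le c\big[\Psi(z)+E(z)+\tau H_\epsilon(x,q)-q\cdot(y'-y)\big],$$
$$S_\epsilon[-c\Psi(\cdot-y')](x)\ge-c\big[\Psi(z)+E(z)-\tau H_\epsilon(x,-q)-q\cdot(y'-y)\big].$$
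Insert (4) in the first line and (5) in the second, and use $|H_\epsilon(x,\pm q)-H_\epsilon(y,\pm q)|\le L|z||q|$. Each bracket is then at most $Q_\delta(z)$. ∎
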